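# Sharp bounds for subadditive extensions of information loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fullwood and Parzygnat characterized the conditional information loss $K$ of stochastic maps between finite probability spaces using an axiom called semi-functoriality. We determine how much of this characterization survives when that axiom is replaced by inequalities. Consider the non-negative extensions of the Baez–Fritz–Leinster information loss that are subadditive under composition and vanish on blooms. Among those that are additive under products, $K$ is the greatest and an optimal transport cost $T$ is the least. The function $T$ is continuous and convex linear, and $K-T$ is unbounded. The extensions that instead satisfy data processing lie within $\log(1+I)+4$ bits of $K$, where $I$ is the mutual information. We construct one whose distance from $K$ reaches $\log(1+I)-4$ for arbitrarily large $I$.

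*2020 Mathematics Subject Classification.* Primary 94A17; Secondary 18M05, 49Q22.

## 1 Introduction

The conditional information loss of a stochastic map $f:(X,p)\rightsquigarrow(Y,q)$ between finite probability spaces is
$$K(f):=\sum_{x,y}\vartheta_{xy}\log\frac{q_y}{\vartheta_{xy}},\qquad \vartheta_{xy}:=p_xf_{yx},$$
where logarithms are in base 2. For deterministic $f$ it equals $H(p)-H(q)$, the functor characterized by Baez, Fritz, and Leinster [1]. Fullwood and Parzygnat [6] showed that every non-negative functor on stochastic maps is zero. They also showed that five conditions determine $K$ up to a constant factor: positivity, convex linearity, continuity, vanishing on maps out of the one-point space, and semi-functoriality. The last asks that $F(g\circ f)=F(f)+F(g)$ whenever the input and output almost surely determine the intermediate value.

Semi-functoriality is fitted closely to $K$, since these are exactly the pairs on which $K$ is additive [6, Section 5]. But $K$ also has three properties that single out no special pairs.

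1. *Subadditivity:* $F(g\circ f)\le F(f)+F(g)$, and isomorphisms lose nothing. A two-stage process loses at most what its stages lose.
2. *Monoidality:* $F(f\times g)=F(f)+F(g)$. The losses of independent processes add.
3. *Monotonicity:* $F(f)\le F(g\circ f)$. Further processing does not recover lost information.

How nearly do such conditions determine $K$? Call $F\ge0$ a ***lax loss*** if it is subadditive, equals $H(p)-H(q)$ on deterministic maps, and vanishes on blooms (maps that keep their input and append a random symbol). Every lax loss is at most $K$, so the question is about lower bounds.

For monoidal lax losses, the answer is the ***transport loss***
$$T(f):=\min_{\omega}\sum_{x,y}\omega_{xy}\log\frac{q_y}{\vartheta_{xy}},$$
where $\omega$ runs over the couplings of $p$ and $q$ that vanish wherever $\vartheta$ does. We prove that $T$ is a continuous, convex linear, monoidal lax loss (Theorem 3.4), and that every monoidal lax loss satisfies
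$$T\le F\le K$$
(Theorem 4.1). The bounds meet at $f$ exactly when $\vartheta_{xy}$ factors as $a_xb_y$ on its support, and in general they can be arbitrarily far apart. Consequently, all three characterizations in [6, Sections 8 and 9] fail when semi-functoriality is replaced by conditions 1 and 2. We find the exact range of values that their axioms then permit (Corollary 5.3).

Between $T$ and $K$ lies a family of losses that yields the Rényi entropies of order greater than 1 on additive noise channels. Additive, Schur-concave entropies are mixtures of Rényi entropies [12, 14], so one might expect this family to generate all the continuous, convex linear, monoidal lax losses. Example 3.7 shows that it does not.

Monotonicity is much more restrictive. Writing $I(f):=H(p)-K(f)$, every monotone lax loss satisfies
$$K(f)-F(f)\le\log(1+I(f))+4$$
(Theorem 6.1). Convex linearity removes the error term, which gives a characterization of $K$ without semi-functoriality (Corollary 6.2). Without convex linearity the bound is sharp to within 8 bits, even for continuous $F$ (Theorem 7.1).

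Among characterizations later than [6], Li's [10] concerns deterministic maps and uses the chain rule. Rubboli, Haapasalo, and Tomamichel [14] classify the conditional entropies that are at once monoidal, monotone, and invariant under permutations of the input controlled by the output. We never assume this invariance, and we treat the other two conditions separately. Subadditive functions on categories go back to Lawvere [8]. Least and greatest extensions of resource measures are studied by Gour and Tomamichel [7].

Several of our tools are borrowed. The *maximum* of the cross-entropy over couplings appears in Yu and Tan's work on exact common information [15], and the penalty in Definition 3.3 is that of entropic optimal transport [9]. Lemma 4.3 uses a standard masking of inner products from secure computation [2, 5]. Theorem 6.1 follows quickly from the strong functional representation lemma of Li and El Gamal [11]. The logarithm in that lemma is known to be necessary [3, 11], but this rules out only one way of improving Theorem 6.1. Ruling out all of them requires a function that obeys the axioms on the whole category, and we construct one in Section 7.

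## 2 Lax losses

We use the categories and terminology of [6], which we briefly recall.

**Notation 2.1.** The objects of $\mathbf{FinPS}$ are finite probability spaces. A morphism $f:(X,p)\rightsquigarrow(Y,q)$ is a stochastic matrix with $q_y=\sum_xf_{yx}p_x$. The deterministic morphisms form the subcategory $\mathbf{FinPD}$.

The joint distribution of $f$ is $\vartheta(f)_{xy}=p_xf_{yx}$. A Bayesian inverse $\overline f:(Y,q)\rightsquigarrow(X,p)$ is a morphism with the transposed joint distribution. The number $K(\overline f)$ is the conditional entropy $H(f|p)$.

The product $f\times g$ is the tensor product of matrices. The convex sum $\bigoplus_i\lambda_if_i$ is the block-diagonal morphism between disjoint unions whose $i$th parts have weight $\lambda_i$.

The unique morphisms from $(X,p)$ to the one-point space and back are $!_p$ and $\text{¡}_p$. The ***bloom*** $\text{¡}_f:(X,p)\rightsquigarrow(X\times Y,\vartheta(f))$ sends $x$ to $(x,y)$ with probability $f_{yx}$. It is isomorphic to $\bigoplus_xp_x\text{¡}_{f_x}$, where $f_x$ is the output distribution at $x$. The projections satisfy $\pi_Y\circ\text{¡}_f=f$ and $\pi_X\circ\text{¡}_f=\mathrm{id}$.

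**Definition 2.2.** Let $F$ assign a non-negative real number to each morphism of $\mathbf{FinPS}$. It is ***subadditive***, ***monoidal***, or ***monotone*** if it satisfies condition 1, 2, or 3 of the introduction, respectively. It is ***convex linear*** if $F(\bigoplus_i\lambda_if_i)=\sum_i\lambda_iF(f_i)$, and ***continuous*** if it is continuous in $(p,f)$ for fixed $X$ and $Y$. It is a ***lax loss*** if it is subadditive, agrees with $K$ on $\mathbf{FinPD}$, and vanishes on every bloom.

Composition with isomorphisms does not change a subadditive function. If such a function is also monotone, it vanishes on blooms automatically, because $F(\text{¡}_f)\le F(\pi_X\circ\text{¡}_f)=0$.

**Notation 2.3.** All random variables take finitely many values, and we use the same letter for a variable and its alphabet. The conditional law of $Y$ given $X$ is a morphism from the support of $X$ to the support of $Y$. We write $F(X|Y)$ for the value of $F$ on this morphism, so that $K(X|Y)=H(X|Y)$.

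**Lemma 2.4.** *Let $F$ be subadditive.*

*(i) If $X,Y,Z$ is a Markov chain, then $F(X|Z)\le F(X|Y)+F(Y|Z)$.*

*(ii) If $F$ is convex linear, then $F(f\times g)\le F(f)+F(g)$.*

*(iii) If $F$ is a lax loss and $(X,Y)$ has law $\vartheta(f)$, then $F(X|Y)\le F(f)\le K(f)$.*

*Proof.* Conditional laws compose along a Markov chain, which gives (i). For (ii), write $f\times g=(f\times\mathrm{id})\circ(\mathrm{id}\times g)$. The two factors are isomorphic to convex sums of copies of $f$ and of $g$.

For (iii), the morphism between the supports is $r\circ f\circ e$, where $e$ is an inclusion and $r$ is a retraction. Both are deterministic with zero loss, so $F(X|Y)\le F(f)$. Finally, $F(f)\le F(\text{¡}_f)+F(\pi_Y)=H(\vartheta(f))-H(q)=K(f)$. ∎

## 3 Transport losses

In this section, we construct a two-parameter family of monoidal lax losses that contains $T$.

**Definition 3.1.** Let $f:(X,p)\rightsquigarrow(Y,q)$ and $\vartheta=\vartheta(f)$. Let $\Pi(f)$ be the set of couplings of $p$ and $q$ that vanish wherever $\vartheta$ does. For $\omega\in\Pi(f)$, let $\hat\omega$ be the matrix $\omega_{xy}/\sqrt{p_xq_y}$, indexed by the supports of $p$ and $q$. For $t\ge0$, let $\Pi_t(f)$ consist of those $\omega\in\Pi(f)$ for which
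$$N_t(\vartheta,\omega):=\begin{pmatrix}\hat\vartheta&t(\hat\omega-\hat\vartheta)\\0&\hat\omega\end{pmatrix}$$
has Euclidean operator norm at most 1.

Equivalently, for all real vectors $a,a'$ on $X$ and $b,b'$ on $Y$,
$$2\sum_{x,y}\Big(\vartheta_{xy}a_xb_y+\omega_{xy}a'_xb'_y+t(\omega_{xy}-\vartheta_{xy})a_xb'_y\Big)\le\sum_{x,y}\vartheta_{xy}\big(a_x^2+a_x'^2+b_y^2+b_y'^2\big).\tag{3.2}$$
Thus $\Pi_t(f)$ is compact and contains $\vartheta$, and $\Pi_0(f)=\Pi(f)$. Note that (3.2) is linear in the pair $(\vartheta,\omega)$.

**Definition 3.3.** For $\beta,t\ge0$, and with $D$ denoting relative entropy, set
$$T_{\beta,t}(f):=\min_{\omega\in\Pi_t(f)}\Big(\sum_{x,y}\omega_{xy}\log\frac{q_y}{\vartheta_{xy}}+\beta D(\omega\|\vartheta)\Big).$$
We write $T_\beta:=T_{\beta,0}$, so that $T=T_0$.

**Theorem 3.4.** *For all $\beta,t\ge0$, the function $T_{\beta,t}$ is a continuous, convex linear, monoidal lax loss.*

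*Proof.* Write $F=T_{\beta,t}$. The quantity being minimized is $\Phi(\omega,\vartheta)-H(q)$, where
$$\Phi(\omega,\vartheta):=-(1+\beta)\sum_{x,y}\omega_{xy}\log\vartheta_{xy}-\beta H(\omega).$$
We have $F\ge0$ because $\vartheta_{xy}\le q_y$, and $F\le K$ by taking $\omega=\vartheta$. In particular, $F$ vanishes on blooms and isomorphisms. If $f$ is deterministic, then $\Pi(f)=\{\vartheta\}$, so $F(f)=K(f)$.

*Subadditivity.* Let $g:(Y,q)\rightsquigarrow(Z,r)$, and take minimizers $\omega$ for $f$ and $\sigma$ for $g$. For $q_y>0$, put
$$\Omega_{xyz}:=\frac{\omega_{xy}\sigma_{yz}}{q_y},\qquad\Theta_{xyz}:=\frac{\vartheta(f)_{xy}\vartheta(g)_{yz}}{q_y}.$$
The $X\times Z$ marginal of $\Theta$ is $\vartheta(g\circ f)$. Hence the corresponding marginal $\rho$ of $\Omega$ lies in $\Pi(g\circ f)$. We have $\hat\rho=\hat\omega\hat\sigma$, and likewise for the joint distributions. Multiplying out gives
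$$N_t(\vartheta(g\circ f),\rho)=N_t(\vartheta(f),\omega)\,N_t(\vartheta(g),\sigma),$$
so $\rho\in\Pi_t(g\circ f)$. On the support of $\Omega$,
$$\frac{r_z}{\vartheta(g\circ f)_{xz}}\le\frac{r_z}{\Theta_{xyz}}=\frac{q_y}{\vartheta(f)_{xy}}\cdot\frac{r_z}{\vartheta(g)_{yz}}.$$
Moreover,
$$D(\rho\|\vartheta(g\circ f))\le D(\Omega\|\Theta)=D(\omega\|\vartheta(f))+D(\sigma\|\vartheta(g)).$$
Average the logarithm of the first inequality over $\Omega$, and add $\beta$ times the second. This yields $F(g\circ f)\le F(f)+F(g)$.

*Convex linearity.* Blocks of weight zero may be ignored. The elements of $\Pi(\bigoplus_i\lambda_if_i)$ are the measures $\bigoplus_i\lambda_i\omega_i$ with $\omega_i\in\Pi(f_i)$. The matrix $N_t$ is the direct sum of the matrices of the blocks, and the objective is the $\lambda$-average of their objectives. So the minimization splits over the blocks.

*Monoidality.* Lemma 2.4(ii) gives one inequality. For the other, let $\omega\in\Pi_t(f\times g)$. Its marginals $\omega_1,\omega_2$ on the two factors lie in $\Pi_t(f)$ and $\Pi_t(g)$, as one sees by testing (3.2) on vectors that depend on one factor only. Since $H(\omega)\le H(\omega_1)+H(\omega_2)$,
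$$\Phi(\omega,\vartheta(f\times g))\ge\Phi(\omega_1,\vartheta(f))+\Phi(\omega_2,\vartheta(g)).$$

*Continuity.* Let $f_n\to f$, so that $\vartheta_n:=\vartheta(f_n)\to\vartheta$. Give $\Phi(\omega,\vartheta)$ the value $+\infty$ if $\omega$ charges a zero of $\vartheta$. Then $\Phi$ is jointly lower semicontinuous. The minimum of $\Phi$ for $f_n$ is at most $\log|X\times Y|$, and (3.2) is a closed condition. Hence every limit point of minimizers lies in $\Pi_t(f)$, and $\liminf F(f_n)\ge F(f)$.

Conversely, let $\omega$ be a minimizer for $f$. For large $n$, choose $0\le\varepsilon_n<1$ tending to zero such that $r_n:=\vartheta_n-(1-\varepsilon_n)\vartheta\ge0$. Put $\omega_n:=(1-\varepsilon_n)\omega+r_n$. Inequality (3.2) holds for the pairs $(\vartheta,\omega)$ and $(r_n,r_n)$, so $\omega_n\in\Pi_t(f_n)$. Off the support of $\vartheta$ we have $\omega_n=\vartheta_n\to0$. Therefore $\Phi(\omega_n,\vartheta_n)\to\Phi(\omega,\vartheta)$, and $\limsup F(f_n)\le F(f)$. ∎

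**Proposition 3.5.** *Let $f:(X,p)\rightsquigarrow(Y,q)$ and $\vartheta=\vartheta(f)$.*

*(i) $T(f)+H(q)=T(\overline f)+H(p)$.*

*(ii) $T(f)+H(q)$ is the maximum of $\sum_xp_x\phi_x+\sum_yq_y\psi_y$ over real vectors satisfying $\vartheta_{xy}\le2^{-\phi_x-\psi_y}$ for all $x,y$.*

*(iii) $T(f)=K(f)$ if and only if there are positive vectors $a,b$ with $\vartheta_{xy}=a_xb_y$ whenever $\vartheta_{xy}>0$.*

*Proof.* Both sides of (i) equal the minimum of $-\sum\omega_{xy}\log\vartheta_{xy}$ over $\Pi(f)$. Item (ii) is linear programming duality for this minimum. By (ii), $K(f)-T(f)$ is the minimum of
$$\sum_{\vartheta_{xy}>0}\vartheta_{xy}\big(-\log\vartheta_{xy}-\phi_x-\psi_y\big)$$
over the pairs $(\phi,\psi)$ that make every term non-negative. This proves (iii). ∎

**Example 3.6.** Let $G$ be a finite abelian group with the uniform measure, and let $f_{yx}=\nu(y-x)$ for a probability measure $\nu$. If $y-x$ has law $\mu$ under $\omega$, then the objective in Definition 3.3 is at least
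$$-\sum_s\mu(s)\log\nu(s)+\beta D(\mu\|\nu),$$
with equality for $\omega_{xy}=\mu(y-x)/|G|$. For $\beta>0$ the best $\mu$ is proportional to $\nu^{1+1/\beta}$. Hence
$$T_\beta(f)=-\beta\log\sum_s\nu(s)^{1+1/\beta},\qquad T(f)=-\log\max_s\nu(s),\qquad K(f)=H(\nu).$$
These are the Rényi entropies of $\nu$ of orders $1+1/\beta$, $\infty$, and $1$. If $\nu(0)=\frac12$ and the remaining mass is spread evenly, then $T(f)=1$ while $K(f)=1+\frac12\log(|G|-1)$.

**Example 3.7.** For $k\ge2$, let $f_k$ act on the uniform space $\mathbb Z/k$ by adding 1 with probability $\frac14$ and 0 otherwise. By Example 3.6, neither $T_\beta(f_k)$ nor $K(f_k)$ depends on $k$.

The marginal conditions force each $\omega\in\Pi(f_k)$ to add 1 with a probability $s$ that does not depend on the input. The Fourier transform splits $N_t(\vartheta,\omega)$ into blocks
$$\begin{pmatrix}z&t(w-z)\\0&w\end{pmatrix},\qquad z=\tfrac34+\tfrac14\zeta,\quad w=1-s+s\zeta,\quad\zeta^k=1.$$
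Such a block is a contraction exactly when $t^2|w-z|^2\le(1-|z|^2)(1-|w|^2)$. Since $1-|w|^2=s(1-s)|1-\zeta|^2$, the condition for $\omega\in\Pi_t(f_k)$ is
$$t^2\big(s-\tfrac14\big)^2\le\tfrac3{16}\,s(1-s)\min_{\zeta^k=1,\ \zeta\ne1}|1-\zeta|^2.$$
For $t>0$, this describes a neighborhood of $\frac14$ that shrinks to a point as $k\to\infty$. At $\beta=0$ the objective is $(1-s)\log\frac43+2s$, which is strictly increasing in $s$. So $T_{0,t}(f_k)$ is strictly less than the constant $K(f_k)$ and converges to it. It follows that $T_{0,t}(f)$ is not a function of the numbers $T_\beta(f)$ and $K(f)$. In particular, $T_{0,t}$ is not a mixture of these losses.

## 4 The least monoidal lax loss

The following lower bound assumes neither continuity nor convex linearity.

**Theorem 4.1.** *Every monoidal lax loss $F$ satisfies $T\le F\le K$. Conversely, for each morphism $f$, every number in $[T(f),K(f)]$ is the value at $f$ of a continuous, convex linear, monoidal lax loss.*

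The proof uses three lemmas. Fix a monoidal lax loss $F$ and put
$$J(X;Y):=F(X|Y)+H(Y)\ge0.$$

**Lemma 4.2.** *(i) If $X$ and $Y$ are independent, then $J(X;Y)=H(X)+H(Y)$.*

*(ii) $J$ is additive over independent pairs. In particular, $J(X,S;Y,S)=J(X;Y)+H(S)$ when $S$ is independent of $(X,Y)$.*

*(iii) If $U,X,Y,V$ is a Markov chain, then $J(U;V)\le J(X;Y)+H(U|X)+H(V|Y)$.*

*Proof.* The morphism in (i) is isomorphic to $!_p\times\text{¡}_q$, whose loss is $H(p)+0$. Item (ii) is monoidality together with $J(S;S)=H(S)$. For (iii), Lemma 2.4 gives $F(U|V)\le H(U|X)+F(X|Y)+H(Y|V)$. Now add $H(V)$ to both sides. ∎

**Lemma 4.3.** *If $c(X,Y)$ is uniformly distributed for some function $c:X\times Y\to\mathbb Z/m$, then $J(X;Y)\ge\log m$.*

*Proof.* Let $d=|X|$. Let $a_x\in(\mathbb Z/m)^d$ be the standard basis vectors and $b_y:=(c(x,y))_{x\in X}$, so that $c(x,y)=a_x\cdot b_y$. Take $S=(s,s',r)$ uniform on $(\mathbb Z/m)^d\times(\mathbb Z/m)^d\times\mathbb Z/m$ and independent of $(X,Y)$. Put
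$$U=(U_1,U_2):=(a_X+s,\ r-a_X\cdot s'),$$
$$V=(V_1,V_2):=(b_Y+s',\ r+s\cdot b_Y+s\cdot s').$$
The triple $(U_1,V_1,U_2)$ is uniform and independent of $(X,Y)$, and
$$V_2=U_1\cdot V_1+U_2-c(X,Y).$$
Hence $(U,V)$ is uniform on $(\mathbb Z/m)^{2d+2}$. Since $U$ is a function of $(X,S)$ and $V$ is a function of $(Y,S)$, Lemma 4.2 gives
$$(2d+2)\log m=J(U;V)\le J(X,S;Y,S)=J(X;Y)+(2d+1)\log m.\qquad∎$$

**Lemma 4.4.** *If every value of $(X,Y)$ has probability at most $2^{-h}$, then $J(X;Y)\ge h$.*

*Proof.* We may assume $h>0$. Fix $0<\varepsilon<1$, let $n$ be large, and put $m:=\lfloor\varepsilon2^{nh}\rfloor$. Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$. Distribute its values one at a time among boxes labeled by $\mathbb Z/m$, always choosing a box of least current mass. The final masses satisfy
$$\mu_j\le\frac1m+2^{-nh}\le\frac{1+\varepsilon}m.$$
Let $S$ be an independent variable that equals $*$ with probability $1-\varepsilon$, and equals $j\in\mathbb Z/m$ with probability $\frac1m-(1-\varepsilon)\mu_j\ge0$. Then $H(S)\le1+\varepsilon\log m$.

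Let $c$ be the label of the box containing $(X^n,Y^n)$ if $S=*$, and let $c=S$ otherwise. Then $c$ is exactly uniform, so
$$\log m\le J(X^n,S;Y^n,S)\le nJ(X;Y)+1+\varepsilon\log m.$$
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

*Proof of Theorem 4.1.* Let $(X,Y)$ have law $\vartheta(f)$. By Lemma 2.4(iii), it suffices to show that $J(X;Y)\ge\tau:=T(f)+H(q)$. We may assume $\tau>0$.

Take optimal $\phi,\psi$ in Proposition 3.5(ii), fix $0<\delta<\tau/2$, and put $h:=n(\tau-2\delta)$. Call $x^n$ bad if $\sum_i\phi_{x_i}<n(\mathbb E\phi_X-\delta)$, and define bad $y^n$ in the same way using $\psi$. Let $U$ be $X^n$, with an independent uniform element of $\{1,\dots,\lceil2^h\rceil\}$ appended when $X^n$ is bad. Define $V$ from $Y^n$ likewise, using fresh randomness.

Every value of $(U,V)$ has probability at most $2^{-h}$. If neither string is bad, this follows from $\vartheta_{xy}\le2^{-\phi_x-\psi_y}$. Otherwise the appended symbol ensures it. Bad strings have probability tending to zero by the law of large numbers, so $H(U|X^n)+H(V|Y^n)=o(n)$. Lemmas 4.4 and 4.2 now give
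$$n(\tau-2\delta)\le J(U;V)\le nJ(X;Y)+o(n).$$
Letting $n\to\infty$ and then $\delta\to0$ proves the bound. The converse follows by taking convex combinations of $T$ and $K$. ∎

**Remark 4.5.** Monoidality cannot be omitted. Consider
$$F(f):=\sum_{\vartheta_{xy}>0}\vartheta_{xy}\max\{0,\log(q_y/p_x)\}.$$
It is subadditive because $u\mapsto\max\{0,u\}$ is. On the support of $\vartheta$, the logarithm is non-negative for deterministic maps and non-positive for blooms, so $F$ is a lax loss. It is also convex linear and continuous. Yet for uniform $p$ it vanishes on $\text{¡}_p\circ{!_p}$, where $T=H(p)$.

## 5 An intrinsic form of the bounds

We now drop the assumptions that $F$ extends the deterministic information loss and vanishes on blooms.

**Theorem 5.1.** *Suppose $F\ge0$ is subadditive, monoidal, convex linear, and continuous. Then there are $a,b\ge0$ with $F(!_p)=aH(p)$ and $F(\text{¡}_p)=bH(p)$ for all $p$, and*
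$$aT(f)+bT(\overline f)\le F(f)\le aK(f)+bK(\overline f)$$
*for all $f$. Conversely, both bounds satisfy the hypotheses, with the same $a$ and $b$.*

**Lemma 5.2.** *Let $A\ge0$ be a continuous, isomorphism-invariant function of finite probability spaces such that*
$$A(p\times p')=A(p)+A(p'),\qquad A\Big(\bigoplus_i\lambda_ip^i\Big)\le A(\lambda)+\sum_i\lambda_iA(p^i).$$
*Then $A$ is a non-negative multiple of $H$.*

*Proof of Lemma 5.2.* By additivity, $A$ vanishes on the one-point space. Let $C$ be its maximum on a two-point set. Repeated bisection gives $A(\lambda)\le C\lceil\log N\rceil$ for every strictly positive $\lambda$ on $N$ points. For $m\ge2$, let $u_m$ be uniform on $m$ points and put $c_m:=A(u_m)/\log m$.

Fix $m$ and a strictly positive $p$ on $X$. Partition $X^n$ by empirical distribution. Split each class into blocks whose sizes are powers of $m$, following the base-$m$ expansion of its size. The number of blocks $B_i$ is at most polynomial in $n$, and $p^{\times n}$ is uniform on each. If $\lambda_i$ is the mass of $B_i$, then
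$$nA(p)\le A(\lambda)+c_m\sum_i\lambda_i\log|B_i|\le O(\log n)+c_mnH(p).$$
Hence $A(p)\le c_mH(p)$. Taking $p$ uniform shows that all the $c_m$ have a common value $c$.

Now let $p_i=m_i/m$ with positive integers $m_i$. Then $u_m\cong\bigoplus_ip_iu_{m_i}$, so $c\log m\le A(p)+c\sum_ip_i\log m_i$. This says $A(p)\ge cH(p)$. Thus $A=cH$ on a dense set, and continuity finishes the proof. ∎

*Proof of Theorem 5.1.* For $p=\bigoplus_i\lambda_ip^i$ we have, up to isomorphism,
$$!_p={!_\lambda}\circ\bigoplus_i\lambda_i\,!_{p^i},\qquad\text{¡}_p=\Big(\bigoplus_i\lambda_i\text{¡}_{p^i}\Big)\circ\text{¡}_\lambda.$$
So Lemma 5.2 applies to $F(!_p)$ and to $F(\text{¡}_p)$, and provides $a$ and $b$. Put
$$G(f):=F(f)+b\big(H(p)-H(q)\big).$$
This function is subadditive, monoidal, and convex linear, with $G(\text{¡}_p)=0$ and $G(!_p)=(a+b)H(p)$. It is non-negative because $G(f)\ge G(\text{¡}_q)-G(\text{¡}_p)$. It vanishes on all blooms by convex linearity.

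Let $f$ be deterministic. Then $G(f)\ge G(!_p)-G(!_q)=(a+b)K(f)$. For the reverse inequality, partition $Y$ into sets that each contain exactly one point $y$ of the image of $f$. This writes $f$ as a convex sum, with weights $q_y$, of constant maps $\text{¡}_{\delta_y}\circ{!_{p^y}}$. Here $p^y$ is the conditional measure on the fiber, chosen arbitrarily if $q_y=0$. Therefore
$$G(f)\le(a+b)\sum_yq_yH(p^y)=(a+b)K(f).$$

If $a+b=0$, the factorization $f=\pi_Y\circ\text{¡}_f$ shows that $G=0$ on all morphisms. Otherwise $G/(a+b)$ is a monoidal lax loss. In both cases $(a+b)T\le G\le(a+b)K$. Subtract $b(H(p)-H(q))$ and use
$$T(\overline f)=T(f)-H(p)+H(q),\qquad K(\overline f)=K(f)-H(p)+H(q).$$
These identities and Theorem 3.4 also give the converse. ∎

**Corollary 5.3.** *Consider the non-negative, subadditive, monoidal, convex linear, continuous functions $F$, and fix a morphism $f$.*

*(i) Among those with $F(\text{¡}_p)=0$ for all $p$ and $F(!_{u_2})=1$, the values $F(f)$ fill exactly the interval $[T(f),K(f)]$.*

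*(ii) Among those with $F(!_p)=0$ for all $p$ and $F(\text{¡}_{u_2})=1$, they fill exactly $[T(\overline f),K(\overline f)]$.*

*(iii) Item (ii) remains true if the condition $F(!_p)=0$ is replaced by the entropic Bayes' rule: $F(g)+F(\text{¡}_p)=F(\overline g)+F(\text{¡}_q)$ for all $g:(X,p)\rightsquigarrow(Y,q)$.*

*Proof.* Items (i) and (ii) are the cases $(a,b)=(1,0)$ and $(0,1)$ of Theorem 5.1, since the hypotheses are preserved by convex combinations. For (iii), the rule applied to $!_p$ gives $F(!_p)=0$. Both bounds in (ii) satisfy the rule, by the last two identities above. ∎

The three items correspond to Theorems 8.1, 8.3, and 9.3 of [6].

## 6 A monotone characterization of conditional information loss

We now assume monotonicity instead of monoidality. We need the following case of the strong functional representation lemma [11, Theorem 1 and equation (1)]. For finite random variables $X,Y$, there is a finite random variable $R$, independent of $X$, such that $Y$ is a function of $(X,R)$ and
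$$H(Y|R)\le I(X;Y)+\log(1+I(X;Y))+4.$$

**Theorem 6.1.** *Every monotone lax loss $F$ satisfies*
$$K(f)-\log(1+I(f))-4\le F(f)\le K(f).$$

*Proof.* Let $(X,Y)$ have law $\vartheta(f)$, and take $R$ as above. The morphism from $X$ to $R$ factors through the one-point space, so monotonicity gives $F(X|R)\ge H(X)$. The projection $(R,Y)\mapsto R$ has loss $H(Y|R)$. By Lemma 2.4 and monotonicity,
$$F(f)\ge F(X|Y)\ge F(X|R,Y)\ge F(X|R)-H(Y|R)\ge H(X)-H(Y|R).$$
Since $H(X)-I(X;Y)=K(f)$, this is the lower bound. The upper bound is Lemma 2.4(iii). ∎

**Corollary 6.2.** *Suppose $F\ge0$ is convex linear, is functorial and continuous on $\mathbf{FinPD}$, and satisfies*
$$F(f)\le F(g\circ f)\le F(f)+F(g)$$
*for all composable pairs in $\mathbf{FinPS}$. Then $F$ is a non-negative multiple of $K$.*

*Proof.* By [1], a non-negative, functorial, convex linear, continuous function on $\mathbf{FinPD}$ equals $cK$ for some $c\ge0$. Monotonicity makes $F$ vanish on blooms. If $c=0$, it follows that $F=0$. Otherwise we rescale so that $F$ is a monotone lax loss. Lemma 2.4(ii) and Theorem 6.1 give
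$$nF(f)\ge F(f^{\times n})\ge nK(f)-\log(1+nI(f))-4.$$
Letting $n\to\infty$ shows that $F\ge K$, and hence $F=K$. ∎

## 7 Sharpness of the logarithmic term

**Theorem 7.1.** *There are a continuous, monotone lax loss $F$ and morphisms $f_k$ with $I(f_k)\to\infty$ such that*
$$F(f_k)\le K(f_k)-\log(1+I(f_k))+4.$$

We build $F$ from an auxiliary measure of dependence. Its definition allows conditioning on a variable at a price set by that variable's entropy, as in the reduced intrinsic information of Renner and Wolf [13]. Charging only half the entropy is what will make $F$ subadditive.

**Definition 7.2.** A ***certificate*** for $(X,Y)$ consists of random variables $A,B,W$, jointly distributed with $(X,Y)$, and non-negative functions $\ell$ of $A$ and $\ell'$ of $B$. We require that $(X,W)$ be a function of $A$, that $(Y,W)$ be a function of $B$, and that
$$\mathbb P(a,b|w)\le2^{\ell(a)+\ell'(b)}\,\mathbb P(a|w)\,\mathbb P(b|w)\tag{7.3}$$
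whenever $\mathbb P(w)>0$. The ***cost*** of the certificate is $\frac12H(W)+\mathbb E\ell+\mathbb E\ell'$. Let $M(X;Y)$ be the infimum of the costs. It is symmetric in $X$ and $Y$.

**Lemma 7.4.** *For all random variables $X,Y,Z$, the following hold.*

*(i) $0\le M(X;Y)\le\frac12\min\{H(X),H(Y)\}$.*

*(ii) $M(X;Z)\le M(X;Y)+H(Z|Y)$.*

*(iii) If $X,Y,Z$ is a Markov chain, then $M(X;Z)\le M(X;Y)$.*

*Proof.* For (i), take $A=(X,Y)$, $B=W=Y$, and $\ell=\ell'=0$, and then use symmetry.

For (ii) and (iii), take a certificate for $(X,Y)$. Arrange that $Z$ is conditionally independent of $(A,B)$ given $(X,Y)$, and replace $B$ by $(B,Z)$. We have
$$\mathbb P(a,b,z|w)\le\mathbb P(a,b|w),\qquad\mathbb P(b,z|w)=\mathbb P(b|w)\,\mathbb P(z|b).$$
So replacing $\ell'(b)$ by $\ell'(b)-\log\mathbb P(z|b)$ on the support of $(B,Z)$ gives a certificate for $(X,Z)$. The added cost is $H(Z|B)\le H(Z|Y)$.

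In the Markov case, $\mathbb P(z|a,b)=\mathbb P(z|b)$. Both sides of (7.3) are then multiplied by the same factor, and $\ell'$ need not change. ∎

**Lemma 7.5.** *For every integer $k\ge3$, there is a pair $(X,Y)$ with*
$$I(X;Y)=\frac{k+1}2-\log k,\qquad M(X;Y)\ge\frac{k+1}2-5.$$

*Proof.* We spread the likelihood ratio over $k$ scales, and use an inner product to hide the scale from each variable.

*The pair.* Let $\mathbb F$ be the field with $2^k$ elements. Choose $\lambda:\mathbb F\to\{0,\dots,k\}$ taking each value $j\ge1$ exactly $2^{k-j}$ times and the value 0 once. Both alphabets are $\mathbb F^{d+1}$, of size $N$, where $d$ will be chosen below. Put
$$L(x,y):=\lambda\Big(x_0+y_0+\sum_{i=1}^dx_iy_i\Big).$$
Give $(x,y)$ probability $2^{L(x,y)}/(kN^2)$ if $L(x,y)\ge1$, and probability 0 otherwise. The argument of $\lambda$ is equidistributed along every row and column. Hence $X$ and $Y$ are uniform, $L(X,Y)$ is uniform on $\{1,\dots,k\}$, and $I(X;Y)=\mathbb EL-\log k$, as claimed.

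*A discrepancy bound.* Let $\alpha,\alpha':\mathbb F^{d+1}\to[0,1]$ have averages $\overline\alpha,\overline{\alpha'}$. For every integer $j\ge1$,
$$\frac1{N^2}\sum_{L(x,y)\ge j}\alpha(x)\alpha'(y)\le2^{1-j}\,\overline\alpha\,\overline{\alpha'}+\varepsilon_d,\qquad\varepsilon_d:=2^{k-kd/2}.\tag{7.6}$$
This is the usual estimate for inner products (cf. [4]). To prove it, expand the indicator of $\{\lambda\ge j\}$ in additive characters of $\mathbb F$. The trivial character has coefficient at most $2^{1-j}$, and all coefficients have modulus at most 1. For a non-trivial character $\chi$, the matrix $\chi(\sum_{i\ge1}x_iy_i)$ on $\mathbb F^d\times\mathbb F^d$ has orthogonal rows, so its norm is $2^{kd/2}$. Fixing $x_0,y_0$ and then averaging over them shows that $\chi$ contributes at most $2^{-kd/2}$.

*The cost of a certificate.* Take a certificate of cost $\gamma$. We may assume $\gamma\le k$. Round $\ell$ and $\ell'$ up to integers, which raises the cost to at most $\gamma+2$.

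Fix a value $\theta=(w,i,i')$ of $(W,\ell,\ell')$, and put
$$\alpha(x):=\mathbb P(W=w,\ell=i\mid X=x),\qquad\alpha'(y):=\mathbb P(W=w,\ell'=i'\mid Y=y).$$
Summing (7.3) over the relevant $a$ and $b$ gives
$$\mathbb P(x,y,\theta)\le\frac{2^{i+i'}\alpha(x)\alpha'(y)}{N^2\,\mathbb P(w)}.$$
For an integer $u\ge1$, apply (7.6) with $j=i+i'+u$ to obtain
$$\mathbb P(L-\ell-\ell'\ge u,\ \theta)\le2^{1-u}\,\mathbb P(w)\,\mathbb P(\ell=i|w)\,\mathbb P(\ell'=i'|w)+\frac{2^{i+i'}}{\mathbb P(w)}\,\varepsilon_d.$$
The first terms on the right sum over $\theta$ to at most $2^{1-u}$.

Let $R:=2k(2k+4)$, and call $\theta$ regular if $i+i'-\log\mathbb P(w)\le R$. This quantity is non-negative, and its mean is at most $2(\gamma+2)\le2k+4$. By Markov's inequality, the irregular values have total probability at most $1/(2k)$. There are at most $2^R(R+1)^2$ regular values, and each has error term at most $2^R\varepsilon_d$. Choose $d$, depending only on $k$, so that $4^R(R+1)^2\varepsilon_d\le1/(2k)$. Then
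$$\mathbb P(L-\ell-\ell'\ge u)\le2^{1-u}+\frac1k.$$
Since $L-\ell-\ell'\le k$, summing over $u=1,\dots,k$ gives $\mathbb E(L-\ell-\ell')\le3$. Therefore $\gamma+2\ge\mathbb E\ell+\mathbb E\ell'\ge\mathbb EL-3$, as required. ∎

*Proof of Theorem 7.1.* Put $C:=\max\{I,M\}$. For $(X,Y)$ with law $\vartheta(f)$, define
$$F(f):=H(X)-C(X;Y).$$
By Lemma 7.4(i), we have $0\le F\le K$, so $F$ vanishes on blooms and isomorphisms. If $f$ is deterministic, then $I(X;Y)=H(Y)\ge M(X;Y)$, so $F(f)=K(f)$. Monotonicity follows from Lemma 7.4(iii) and data processing for $I$.

*Subadditivity.* For a Markov chain $X,Y,Z$, we must show
$$C(X;Y)+C(Y;Z)\le H(Y)+C(X;Z).$$
Lemma 7.4(ii) and the corresponding inequality for $I$ give $C(X;Y)\le C(X;Z)+H(Y|Z)$. This settles the case $C(Y;Z)=I(Y;Z)$, because $I(Y;Z)+H(Y|Z)=H(Y)$. The case $C(X;Y)=I(X;Y)$ is symmetric. In the remaining case the left side is $M(X;Y)+M(Y;Z)$, which is at most $H(Y)$ by Lemma 7.4(i).

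*Continuity.* For any coupling of two pairs, Lemma 7.4(ii) and symmetry give
$$|M(X;Y)-M(X';Y')|\le H(X|X')+H(X'|X)+H(Y|Y')+H(Y'|Y).$$
Nearby laws on fixed alphabets can be coupled to agree with probability close to 1. Fano's inequality then shows that $M$, and hence $F$, is continuous.

*The gap.* Let $f_k$ be the morphism given by the pair in Lemma 7.5. Then $I(f_k)\to\infty$. Also $1+I(f_k)\le k/2$, because $\log k\ge\frac32$. Therefore
$$K(f_k)-F(f_k)\ge M(X;Y)-I(X;Y)\ge\log k-5\ge\log(1+I(f_k))-4.\qquad∎$$
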